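# Lie Algebraic Conditions for Sampled-Data Stabilization: When Does a Static Feedback Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth single-input affine systems, we determine which of the Lie algebraic conditions of Tsinias and Theodosis force the existence of a classical control Lyapunov function, and hence of a global static stabilizer that is smooth away from the origin. The first-order bracket condition always does. Each of the others can fail to do so, even when it is used at a single point. The positive result follows from a Jurdjevic–Quinn type theorem for weak control Lyapunov functions, in which the drift need not be dissipative. It assumes a finite type condition and the absence of singular arcs. We also give a multi-input version for compact convex control sets and examine a three-dimensional case.

## I. Introduction

Lie algebraic conditions for stabilization by sampled-data feedback have been developed in a series of works (see [4] and [13]–[16]). They concern systems
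$$\dot x=f(x)+ug(x),\qquad (x,u)\in\mathbb R^n\times\mathbb R,\qquad f(0)=0,\tag{1.1}$$
and relax the Artstein–Sontag condition [1], [12]
$$(gV)(x)=0,\ x\ne0\ \Rightarrow\ (fV)(x)<0.\tag{1.2}$$
A smooth, positive definite and proper $V$ satisfying (1.2) is a *control Lyapunov function* (CLF).

Throughout, the dynamics are smooth ($C^\infty$) and $M:=\mathbb R^n\setminus\{0\}$. We write $XY:=(DY)X$ and $\mathrm{ad}_XY=[X,Y]:=XY-YX$.

Tsinias [13] proved that (1.1) is stabilizable by sampled-data feedback when (1.2) is weakened to
$$(gV)(x)=0,\ x\neq0\ \Rightarrow\ \begin{cases}\text{either }(fV)(x)<0,\\ \text{or }(fV)(x)=0,\ ([f,g]V)(x)\ne0.\end{cases}\tag{1.3}$$
Tsinias and Theodosis [14], [15] replaced the second line by four families of alternatives (P1)–(P4), each with an order $N$. They give two three-dimensional applications in [14]. The second violates Brockett's condition [2]. For the first, and for (1.3) itself, they do not discuss whether a static feedback would do.

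In the present work we ask which alternatives cover systems that have no CLF at all. Condition (1.3) does not: every smooth system satisfying it has a CLF, in general different from $V$ (Corollary 1). Every remaining alternative does, at every order (Proposition 3). The first application of [14] is examined in Proposition 4.

The main tools, Propositions 1 and 2, extend the theorem of Jurdjevic and Quinn [7]. The closest results known to us are the CLF constructions of Faubourg and Pomet [5] and of Mazenc and Malisoff [10]. These give explicit formulas, which we do not, but they assume $fV\le0$. When $gV$ vanishes nondegenerately, that inequality can be arranged by a preliminary feedback, as in passivity theory [3]. In general it cannot. For instance, $\dot y=z$, $\dot z=u$ satisfies (1.3) with $V=y^2/2+z^4/4$, but no feedback bounded near $(1,0)$ makes $V$ nonincreasing. Our feedbacks therefore allow $V$ to increase slightly.

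The statements are given in Section II and the proofs in Section III.

## II. Definitions and Main Results

Along with (1.1) we consider
$$\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad f(0)=0.\tag{2.1}$$

**Definition 1.** A *static stabilizer* for (2.1) is a smooth map $k:M\to\mathbb R^m$ such that $(f+\sum k_ig_i)W<0$ on $M$ for some smooth, positive definite and proper $W$. If one exists, the system is *Globally Asymptotically Stabilizable by Static Feedback* (SF-GAS).

By [1], [12], SF-GAS is equivalent to the existence of a CLF. As in Artstein's theorem without the small control property, $k$ need not be continuous or bounded at the origin. By fact (F1) of Section III, a system that is not SF-GAS has no continuous, globally asymptotically stabilizing static feedback.

**Definition 2.** A smooth, positive definite and proper $V$ is a *weak CLF* for (1.1) if $(gV)(x)=0$ implies $(fV)(x)\le0$. We then put $a:=fV$, $b:=gV$ and
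$$Z:=\{x\in M:a=b=0\},\quad Z_1:=Z\cap\{Db=0\},\quad Z_2:=Z_1\cap\{Da=0\}.$$
A *singular arc* is a trajectory of (1.1), possibly constant, defined on a nondegenerate interval with a smooth control $u$, that lies in $Z$ and satisfies
$$Da(x(t))+u(t)Db(x(t))=0.\tag{2.2}$$
We call $V$ *of finite type* if for each $x\in Z_1$ there are an integer $l\geq1$ and a smooth function $\psi$, defined near $x$ and vanishing on $Z_1$, with $(g^l\psi)(x)\ne0$.

Equation (2.2) says that $DV(x(t))$ solves the adjoint equation. Thus, where $DV\neq0$, a singular arc is a singular extremal of the maximum principle with costate $DV$ and zero Hamiltonian.

The finite type condition is vacuous if $Db\neq0$ on $Z$. For analytic $f,g,V$ it says that $Z_1$ contains no orbit of $g$, constant orbits included; one takes $\psi$ among $a$, $b$ and the partial derivatives of $b$.

**Proposition 1.** *Let $V$ be a weak CLF of finite type for (1.1). If there is no singular arc, then (1.1) is SF-GAS.*

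*More precisely, if (1.1) is not SF-GAS, there is a continuous curve $x:[0,\infty)\to Z$, lying in a level set of $V$, such that every nondegenerate time interval has a subinterval on which $x$ is a singular arc.*

**Remark 1.** The finite type condition cannot be omitted. For $\dot x=x(x-1)+u(x-1)^2$, the function $x^2/2$ is a weak CLF without singular arcs, yet no control moves the state $x=1$.

For bounded controls that condition is not needed, and any number of inputs is allowed.

**Proposition 2.** *For (2.1), let $V$ be smooth, positive definite and proper, and put $a:=fV$, $b:=(g_1V,\dots,g_mV)$. Let $U\subset\mathbb R^m$ be nonempty, compact and convex, with*
$$\min_{u\in U}\,\big(a(x)+u\cdot b(x)\big)\le0,\qquad\forall x\in\mathbb R^n.\tag{2.3}$$
*Assume that no trajectory $x:[0,\infty)\to M$ with a measurable control $u(t)\in U$ satisfies*
$$a=0,\qquad b=0,\qquad Da+\textstyle\sum_i u_iDb_i=0\quad\text{for almost all }t.\tag{2.4}$$
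*Then for every $\varepsilon>0$ there is a static stabilizer with values within distance $\varepsilon$ of $U$.*

For $U=\{0\}$ these are the Jurdjevic–Quinn hypotheses.

We next recall the conditions of [14, Proposition 3]. At a point $x\in Z$ and for an integer $N\ge1$, they require
$$(\Delta_1\cdots\Delta_lV)(x)=0\tag{2.5}$$
whenever each $\Delta_i$ is $f$ or an iterated bracket of $f,g$ of length at least two, and the lengths add up to at most $N$. (This is how we understand the notation $Lie\{f,g\}\setminus\{g\}$ of [14].) We say that (P$i$) *holds at $x$ with order $N$* if (2.5) holds together with the corresponding property below:

- **(P1)** $(f^{N+1}V)(x)<0$;
- **(P2)** $N$ is odd and $((\mathrm{ad}_g^Nf)V)(x)\ne0$;
- **(P3)** $N$ is even and $((\mathrm{ad}_g^Nf)V)(x)<0$;
- **(P4)** $(f^{N+1}V)(x)=0$ and $((\mathrm{ad}_f^Ng)V)(x)\ne0$.

According to [14], [15], if a weak CLF satisfies one of these at each point of $Z$, then (1.1) is semi-globally asymptotically stabilizable by sampled-data feedback. Condition (1.3) corresponds to (P2) with $N=1$, and it includes (P4) with $N=1$.

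**Corollary 1.** *Let $V$ be a weak CLF for (1.1). The system is SF-GAS in each of the following cases.*

*(i) Condition (1.3) holds.*

*(ii) At each point of $Z$ we have $g^2V>0$, and either $[f,g]V\neq0$ or one of (P1), (P4) holds with some order.*

*(iii) $V$ is of finite type, and at each point of $Z$ we have $DV\ne0$, the vectors $g,\dots,\mathrm{ad}_f^{n-1}g$ span $\mathbb R^n$, and $[g,\mathrm{ad}_f^lg]\in\mathrm{span}\{g,\dots,\mathrm{ad}_f^lg\}$ for $1\le l\le n-2$.*

Statement (i) extends to no other alternative.

**Proposition 3.** *Choose (P1) with $N\ge1$, or (P2) with odd $N\ge3$, or (P3) with even $N\ge2$, or (P4) with $N\ge2$. There are a planar polynomial system (1.1), with controllable linearization at the origin, and a polynomial weak CLF such that $Z$ is a single point, the chosen property holds there with order $N$, and the system is not SF-GAS. For (P2) and (P3) one can also have $g^2V\equiv1$.*

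Finally, we consider the setting of [14, Corollary 1]. Here $n=3$, $V$ is a weak CLF, and
$$\mathrm{span}\{g,[f,g],[f,[f,g]]\}(x)=\mathbb R^3,\quad\forall x\in\mathbb R^3,\tag{2.6a}$$
$$DV\ne0\ \text{ on }M,\qquad f^2V=f^3V=0\ \text{ on }Z.\tag{2.6b}$$
Put $S:=\{x\in M:b=0\}$. Read literally, that corollary assumes $Z=\emptyset$ or $Z=S$. Its proof is pointwise and works for any $Z$. For static stabilization the distinction matters.

**Proposition 4.** *Consider systems (1.1) with $n=3$ and a weak CLF satisfying (2.6) and, in addition, $Db\ne0$ on $S$.*

*(a) If $Z=S$, the system is SF-GAS.*

*(b) There is such a system, with analytic $f,g,V$, for which $Z$ is a single point and which is not SF-GAS.*

We do not know whether (a) holds without the assumption on $Db$.

## III. Proofs

We use three standard facts.

**(F1)** If the origin is globally asymptotically stable for a continuous vector field $Y$, there is a smooth, positive definite and proper $W$ with $YW<0$ on $M$ [9].

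**(F2)** If the origin is asymptotically stable for a smooth vector field $Y$, then $Y/|Y|$ has degree $(-1)^n$ on small spheres about it [8, §52].

**(F3)** If $Y$ is a smooth vector field on $M$, there is a smooth $h>0$ on $M$ such that $hY$, extended by zero, is smooth on $\mathbb R^n$. Indeed, take a locally finite partition of unity $\{\chi_i\}$ with compact supports in $M$, and put $h=\sum\varepsilon_i\chi_i$ with $\varepsilon_i>0$ and $\varepsilon_i\|\chi_iY\|_{C^i}\le2^{-i}$.

The following lemma replaces LaSalle's principle.

**Lemma 1.** *For (2.1), let $V$ be smooth, positive definite and proper, with $a,b$ defined as in Proposition 2. For $\delta>0$ and $x\in M$, let $A_\delta(x)\subset\mathbb R^m$ be nonempty, convex and nondecreasing in $\delta$. Assume that each set $\{x\in M:u\in A_\delta(x)\}$ is open, and that $a(x)+u\cdot b(x)<\delta$ for $u\in A_\delta(x)$. Then at least one of the following holds.*

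*(A) There is a static stabilizer with $k(x)\in A_1(x)$.*

*(B) There are $c>0$ and trajectories $x_j:[0,j]\to M$, $j=1,2,\dots$, with continuous controls $u_j$, such that*
$$u_j(t)\in A_{1/j}(x_j(t)),\qquad |V(x_j(t))-c|\le1/j.\tag{3.1}$$

*Proof:* Suppose (B) fails. For each $c>0$ choose $j=j(c)$ for which no trajectory on $[0,j]$ satisfies (3.1). Put $\eta:=\min\{1/j,c/2\}$ and $\delta:=\eta/(4j)$.

Select numbers $c_i$, accumulating only at $0$ and $\infty$, such that the intervals $I_i:=(c_i-\eta_i/2,c_i+\eta_i/2)$ cover $(0,\infty)$. The compact shells $K_i:=\{|V-c_i|\le\eta_i\}$ form a locally finite cover of $M$. By openness and monotonicity, near each point there is a constant control that belongs to $A_{\delta_i}(x)$ whenever $x\in K_i$. By convexity, a partition of unity gives a smooth $k$ with $k(x)\in A_{\delta_i}(x)$ on every $K_i$.

Consider a maximal solution in $M$ of $Y:=f+\sum k_lg_l$. It cannot stay in $K_i$ for a time $j_i$, and $\dot V<\delta_i$ in $K_i$. Hence $V$ rises by at most $\eta_i/4$ during one stay. If $V(x(t_0))\in I_i$, the solution therefore leaves $K_i$ through the level $c_i-\eta_i$, and every later stay begins at that level. Consequently,
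$$V(x(t))\le c_i+\tfrac34\eta_i\le2V(x(t_0)),\qquad t\ge t_0,\tag{3.2}$$
and $V(x(t))\le c_i-\frac34\eta_i$ from some time on.

The latter bound shows that the lower limit of $V$ along the solution belongs to no $I_i$. It is finite by (3.2), so it is zero. Then (3.2) gives both convergence to the origin and stability. Applying (F3) and (F1), we obtain (A). ∎

*Proof of Proposition 1:* We construct an ideal feedback, which may be infinite, and study limits of trajectories of its approximations.

**Step 1.** We construct a continuous $\kappa:M\setminus Z_2\to[-\infty,\infty]$ such that
$$\kappa\text{ is finite and }a+\kappa b<0\ \text{ on }M\setminus Z,\tag{3.3a}$$
$$\kappa\text{ is finite and }Da+\kappa Db=0\ \text{ on }Z\setminus Z_1,\tag{3.3b}$$
$$\kappa=\pm\infty\ \text{ on }Z_1\setminus Z_2.\tag{3.3c}$$
We first define its restriction $\kappa_0$ to $Z\setminus Z_2$.

*Case 1: $x_0\in Z\setminus Z_1$.* Take $b$ as the first coordinate in a box about $x_0$. Let $a_0(x)$ be the value of $a$ at the projection of $x$ onto $\{b=0\}$. Then
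$$a_0=a+wb\le0\tag{3.4}$$
for a smooth function $w$. At points of $Z$ in the box, $a_0$ attains its maximum, so $Da+wDb=0$. This equation determines $w$ at such points, and we set $\kappa_0:=w$ there.

*Case 2: $x_0\in Z_1\setminus Z_2$.* Take $a$ as the first coordinate in a box about $x_0$. Since $V$ is a weak CLF, $b$ has a constant sign $\sigma$ on the half-box $\{a>0\}$. Set $\kappa_0(x_0):=-\sigma\infty$.

At a point $x\in Z$ of the box, $\sigma b$ attains its minimum over $\{a\ge0\}$. Thus $\sigma Db(x)=\lambda Da(x)$, where $\lambda\ge0$ and $\lambda\to0$ as $x\to x_0$. We have $\kappa_0(x)=-\sigma/\lambda$ if $\lambda>0$, and $\kappa_0(x)=-\sigma\infty$ otherwise. Hence $\kappa_0$ is continuous at $x_0$.

Moreover, if $\sigma b(x)<0$, then $a(x)<0$. Since $Db(x_0)=0$ and $\sigma b\ge0$ on $\{a=0\}$, the mean value theorem in the first coordinate gives $|b|=o(|a|)$ at such points. Therefore
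$$-a/b\to-\sigma\infty\quad\text{as }x\to x_0\text{ with }\sigma b(x)<0.\tag{3.5}$$

By Tietze's theorem, extend $\arctan\kappa_0$ to a continuous $\theta:M\setminus Z_2\to[-\pi/2,\pi/2]$. Then $\kappa_1:=\tan\big(\theta/(1+a^2+b^2)\big)$ extends $\kappa_0$ and is finite off $Z$. For $x\in M\setminus Z$, let $\kappa_2(x)$ be the point of the nonempty closed interval $\{u:a(x)+ub(x)\le0\}$ nearest to $\kappa_1(x)$. Define $\kappa:=\kappa_2-b$ on $M\setminus Z$ and $\kappa:=\kappa_0$ on $Z\setminus Z_2$.

Then (3.3) holds. It remains to check continuity.

- Where $b\neq0$, $\kappa_2$ is the minimum or the maximum of $\kappa_1$ and $-a/b$.
- Near a point with $b=0$ and $a<0$, we have $\kappa_2=\kappa_1$.
- Near a point $x_0$ of Case 1, (3.4) shows that $\kappa_2$ lies between $\kappa_1$ and $w$. Both tend to $\kappa_0(x_0)$.
- Near a point $x_0$ of Case 2, we have $\sigma\kappa_2\le\sigma\kappa_1$ where $\sigma b\ge0$, and $\kappa_2\in\{\kappa_1,-a/b\}$ where $\sigma b<0$. By (3.5), $\kappa_2\to-\sigma\infty$.

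**Step 2.** Let $A_\delta(x)$ consist of those $u\in\mathbb R$ for which $a(x)+ub(x)<\delta$ and
$$\operatorname{dist}(x,Z_2)\ge\delta\ \Rightarrow\ |\arctan u-\arctan\kappa(x)|<\delta,\tag{3.6}$$
where $\operatorname{dist}(x,\emptyset)=\infty$. This set is an interval. Off $Z$ it contains $\kappa(x)$. On $Z$ it is nonempty because the first inequality is automatic. The monotonicity and openness required by Lemma 1 also hold, the latter by continuity of $\kappa$.

Assume that (1.1) is not SF-GAS. We obtain trajectories $x_j$ satisfying (3.1). For large $j$ they lie in one compact subset of $M$.

**Step 3.** We claim that the $x_j$ are equicontinuous on bounded intervals. Otherwise there are $\varepsilon>0$ and, along a subsequence, times $s_j<t_j$ with
$$t_j-s_j\to0,\qquad|x_j(t_j)-x_j(s_j)|\ge\varepsilon,\qquad x_j(s_j)\to x_*.$$
Let $\Lambda$ be the set of subsequential limits of points $x_j(\tau_j)$ with $\tau_j\in[s_j,t_j]$.

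By (3.3) and (3.6), each point of $M\setminus Z_1$ is the center of a ball, of diameter less than $\varepsilon$, in which the speeds $|\dot x_j|$ are uniformly bounded for large $j$. Travel between the concentric ball of half the radius and the boundary takes a time bounded away from zero. Hence $\Lambda\subset Z_1$.

In particular $x_*\in Z_1$. Take $\psi$ at $x_*$ as in Definition 2; its existence implies $g(x_*)\ne0$. Choose coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ centered at $x_*$ in which $g=\partial_z$. The system becomes
$$\dot y=F(y,z),\qquad\dot z=G(y,z)+u.\tag{3.7}$$
Each arc $x_j|_{[s_j,t_j]}$ leaves a fixed small box about $x_*$. Until its first exit, $y$ changes by $O(t_j-s_j)$. Therefore $\Lambda$ contains a nondegenerate segment of the $z$-axis ending at $x_*$. The function $\psi$ vanishes on this segment, contrary to $(g^l\psi)(x_*)\ne0$. This proves the claim.

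A subsequence now converges locally uniformly to a continuous curve $x:[0,\infty)\to\{V=c\}$.

**Step 4.** Let $J$ be a bounded open time interval. We distinguish two cases.

*Case 1: $x(t_0)\notin Z_1$ for some $t_0\in J$.* By (3.6), $u_j\to\kappa\circ x$ uniformly near $t_0$. There $\dot x=f+\kappa g$, and $a+\kappa b=0$ because $V$ is constant. By (3.3a), $x(t)\in Z\setminus Z_1$ near $t_0$. On this set $\kappa$ locally coincides with the smooth function $w$, so the trajectory and its control are smooth. By (3.3b) we have a singular arc.

*Case 2: $x(J)\subset Z_1$.* Take $\psi$ and the coordinates (3.7) at some $x(t_0)$, $t_0\in J$, and shrink $J$ about $t_0$ so that the curve stays in their domain. Passing to the limit in the first equation of (3.7) gives $\dot y=F(y,z)$.

Let $l\ge1$ be the least integer such that $g^l\psi$ does not vanish identically on $x(J)$. Near a time at which it is nonzero, the curve lies in $\{g^{l-1}\psi=0\}$, which is locally a smooth graph $z=\zeta(y)$. Thus $\dot y=F(y,\zeta(y))$ on an open subinterval $J'$. On $J'$ the curve is smooth, and it is a trajectory with the smooth control $u=\dot z-G$.

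Suppose that $x(t_1)\notin Z_2$ for some $t_1\in J'$. By (3.3c), $\kappa(x(t_1))=\pm\infty$. By (3.6), for every $R$ there is an interval about $t_1$ on which $\pm\dot z_j\ge R$ for all large $j$. Hence $\pm\dot z(t_1)\ge R$ for every $R$, which is impossible. So $x(J')\subset Z_2$, where (2.2) is automatic, and we again have a singular arc.

In particular, $x(t)\in Z$ for a dense set of times, hence for all times. ∎

*Proof of Proposition 2:* Write $h_u:=a+u\cdot b$. We begin with a minimax version of Glaeser's inequality [6]. Let $L(x)\ge1$ be a continuous upper bound for $|Dh_u|$ and $\|D^2h_u\|$ over $u\in U$ and the closed unit ball about $x$. For $|v|\le1$,
$$\Psi(u,v):=h_u(x)+Dh_u(x)v-\tfrac12L(x)|v|^2\le h_u(x+v).$$
By (2.3), $\max_v\min_u\Psi\le0$. The function $\Psi$ is affine in $u$ and concave in $v$, and both variables range over compact convex sets. The minimax theorem [11] therefore gives $u\in U$ with $\Psi(u,v)\le0$ for all $|v|\le1$. Taking $v=Dh_u(x)^T/L(x)$, we see that the sets
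$$A_\delta(x):=\Big\{u\in U:\ h_u(x)+\frac{|Dh_u(x)|^2}{2L(x)}<\delta\Big\}$$
are nonempty. They satisfy the hypotheses of Lemma 1 for the system whose drift is replaced by
$$\tilde f:=f-\frac{\varepsilon}{1+|b|^2}\sum_ib_ig_i.$$
If (A) holds, then $k-\varepsilon b/(1+|b|^2)$ is the required stabilizer.

Suppose that (B) holds. Integrating $\dot V$ along $x_j$ gives, for $T\le j$,
$$\int_0^T\Big(\frac{|Dh_{u_j}|^2}{2L}+\frac{\varepsilon|b|^2}{1+|b|^2}\Big)(x_j(t))\,dt\le\frac{T+2}{j}.\tag{3.8}$$
The $x_j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $x_j\to x$ uniformly and $u_j\to u$ weakly in $L^2$ on bounded intervals, with $u(t)\in U$ and $V(x(t))=c$.

Since $Dh_u$ is affine in $u$, (3.8) yields $b=0$ and $Dh_u=0$ along $x$, almost everywhere. In particular $\tilde f=f$ along $x$, so $x$ is a trajectory of (2.1) with control $u$. Constancy of $V$ gives $a=0$. Thus (2.4) holds, a contradiction. ∎

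*Proof of Corollary 1:* Along a singular arc, (2.2) gives, for every vector field $\Delta$,
$$\frac{d}{dt}(\Delta V)=[f,\Delta]V+u[g,\Delta]V.\tag{3.9}$$
Taking $\Delta=g$, and then using $fa=-u\,fb$ and $fb+u\,gb=0$, we get along the arc
$$[f,g]V=0,\qquad f^2V=u^2\,g^2V.\tag{3.10}$$

(i) By (3.10) there is no singular arc. On $Z_1$ we have $ga=-[f,g]V\ne0$, so $V$ is of finite type with $\psi=a$.

(ii) Here $Z_1=\emptyset$. By (3.10), each point of a singular arc would satisfy (P1) or (P4), and so $f^2V\le0$. Then (3.10) gives $u\equiv0$. Hence $f^lV=0$ and, by (3.9), $(\mathrm{ad}_f^lg)V=0$ along the arc for all $l\ge1$. This excludes both (P1) and (P4).

(iii) Induction in (3.9) gives $(\mathrm{ad}_f^lg)V=0$ along a singular arc for $0\le l\le n-1$. This contradicts $DV\ne0$.

In each case Proposition 1 applies. ∎

The counterexamples rest on a degree argument of the kind used in [2], [8], applied to a closed curve of equilibria.

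**Lemma 2.** *Let $n\ge2$, let $g\ne0$ be constant, and put $E:=\{x:f(x)\in\mathbb Rg\}$. Suppose that $E$ contains a simple closed curve $\Gamma$ through the origin and coincides with $\Gamma$ near the origin. Then (1.1) is not SF-GAS.*

*Proof:* For a static stabilizer $k$, the field $Y=f+kg$ has no zero in $M$. On the connected set $\Gamma\setminus\{0\}$ it is therefore a multiple of $g$ with a coefficient of constant sign. On a small sphere, $Y/|Y|$ thus omits one of $\pm g/|g|$ and has degree zero. This contradicts (F2), applied to the field $hY$ of (F3). ∎

*Proof of Proposition 3:* We translate coordinates so that the point of $Z$ will be $p=(0,0)$, and we call the equilibrium to be stabilized $e$. The examples have the form
$$\dot y=\varphi(y,z),\qquad\dot z=\omega(y+1)+u,\tag{3.11}$$
with a constant $\omega$ to be chosen.

**Family I** ($N\ge2$). Let $e=(-1,0)$ and, for an even integer $d\ge2$,
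$$\varphi=(y^2+y+z^2-z)(z^{N-1}-y),\qquad V=\tfrac12(y+1)^2+z^d/d.$$
On $\{b=0\}=\{z=0\}$ we have $a=-y^2(y+1)^2$. Let $\Gamma$ be the circle $y^2+y+z^2-z=0$.

**Family II** ($N$ even or $N=1$). Let $e=(-1,1)$ and $P(z):=z^N-2z^{2N+1}$. The only real zero of $1+P$ is the simple zero $z=1$. Hence $1+P=(1-z)Q$ for a polynomial $Q$ with $Q(0)=1$ and $q:=\min Q>0$. Fix $C>1/q$ and put
$$V=\tfrac C2(y+1)^2+(y+1)(z-1)+\int_1^z(t-1)Q(t)\,dt.$$
The integral is at least $q(z-1)^2/2$, so $V$ is proper and positive definite about $e$. Also $b=y-P(z)$. Let $l=N-1$ for even $N$ and $l=1$ for $N=1$, and define
$$\varphi=z^l(b^2+z^2-z).$$
On $\{b=0\}$ we have $V_y=(1-z)(CQ-1)$, and so
$$a=-z^{l+1}(1-z)^2(CQ-1),$$
where $l+1$ is even. Let $\Gamma$ be the curve $b^2+z^2-z=0$, a circle in the global coordinates $(b,z)$.

In both families $V$ is a weak CLF with $Z=\{p\}$. We have $f(e)=0$ and $\varphi_z(e)\ne0$, so the linearization at $e$ is controllable. The set $E=\{\varphi=0\}$ contains $\Gamma$ and coincides with it near $e$. By Lemma 2, the system is not SF-GAS for any $\omega$. It remains to realize each property at $p$.

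**Case 1: (P2) or (P3), $N\ge2$.** Take Family I with $d=2$ and $\omega=0$, so that $g^2V\equiv1$. Since $\varphi(0,z)=-z^N+z^{N+1}$, the fields $\mathrm{ad}_g^jf=(\partial_z^j\varphi)\partial_y$ vanish at $p$ for $j<N$. By the Jacobi identity, every $\Delta_i$ in (2.5) belongs to the Lie algebra they generate, and so vanishes at $p$. Hence (2.5) holds. Finally, $((\mathrm{ad}_g^Nf)V)(p)=-N!$.

**Case 2: (P1) or (P4), $N\ge2$.** For odd $N$ take Family I with $d=N+1$, and put $(\nu,\gamma)=(1,1)$. For even $N$ take Family II, and put $(\nu,\gamma)=(C-1,-1)$. In both cases $\nu>0$.

Give $z$ the weight $1$ and $y$ the weight $N+1$. The terms of lowest weight in $f$ and $V-V(p)$ are
$$\hat f=\omega\partial_z-z^N\partial_y,\qquad\hat V=\nu y+\frac{\gamma z^{N+1}}{N+1}.$$
Each of $f,g$ lowers weights by at most one, and $\hat V$ has weight $N+1$. Thus every composition of between $1$ and $N$ of these fields annihilates $V$ at $p$, which gives (2.5). Compositions of length $N+1$ can be evaluated at $p$ using $\hat f$ and $\hat V$:
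$$(f^{N+1}V)(p)=N!\,\omega^N(\gamma\omega-\nu),\qquad((\mathrm{ad}_f^Ng)V)(p)=N!\,\nu\,\omega^{N-1}.$$
So $\omega=1/2$ gives (P1), and $\omega=\nu/\gamma$ gives (P4).

**Case 3: (P1), $N=1$.** Take Family II with $\omega=1$. Since $\varphi(p)=\varphi_z(p)=0$, we have $(f^2V)(p)=V_{zz}(p)=-1$. ∎

*Proof of Proposition 4(a):* Since $a$ vanishes on the regular zero set $S$ of $b$, we have $a=-\kappa b$ for a smooth $\kappa$ on $M$. On $S$,
$$Da+\kappa Db=0,\qquad0=f^2V=-\kappa\,fb.\tag{3.12}$$
Let $T$ be the closure in $S$ of $S\cap\{\kappa\ne0\}$, and put $\Phi:=T\cap\{gb=0\}$. We show that $\Phi$ is empty.

By (3.12), $f$ is tangent to $S$ where $\kappa\ne0$. Hence $fb=f^2b=0$ on $T$. Using $[f,[f,g]]V=f^2b-2fga+gfa$, we find on $T$
$$[f,g]V=\kappa\,gb,\qquad[f,[f,g]]V=(f\kappa)(gb)+\kappa(2fgb-gfb).\tag{3.13}$$
By (2.6), these two quantities have no common zero on $T$.

At a point of $T$ with $\kappa=0$, it follows that $f\kappa\ne0$ and $gb\ne0$. So $\kappa|_S$ has a nonzero differential there, and $T$ is open in $S$. Thus $T$ is a surface, closed in $M$, and the flow of $f$ preserves $T$ and $V|_T$.

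At a point of $\Phi$, the vector $g$ is tangent to $T$, so $gfb=0$. Then (3.13) gives $f(gb)\ne0$. Thus $\Phi$ is a one-dimensional submanifold of $T$ transverse to $f$. The critical set of $V|_T$ is invariant under $f$. It also lies in $\Phi$, since $Db$ is a multiple of $DV$ there. It is therefore empty.

It follows that on $\Phi$ both $f$ and $g$ span the tangent line to the level curve of $V|_T$. Hence
$$\Phi\subset E:=\{x:f(x)\in\mathbb Rg(x)\},$$
and $V:\Phi\to(0,\infty)$ is a proper local diffeomorphism. So $\Phi$ consists of finitely many disjoint arcs, each tending to the origin as $V\to0$. Their number is even, because $gb$ has only simple zeros on the compact level curves of $V|_T$.

By (2.6a) at the origin, the matrix $[Df(0)\ \ g(0)]$ has rank three. Hence $E$ is a smooth curve near the origin. Suppose that $\Phi\ne\emptyset$. Then two arcs of $\Phi$ fill the two halves of this curve near the origin.

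The field $X:=f+\kappa g$ is tangent to each surface $\{V=c\}$. This surface bounds a compact three-manifold that is contractible by the gradient flow, so its Euler characteristic is $2$. Hence $X$ has a zero $x_c$ on it. We have $x_c\in E$, so $x_c\in\Phi\subset S$ for small $c$. At $x_c$, (3.12) and $X=0$ give
$$DV\,(Df+\kappa Dg)=0,\qquad DV\,g=0.$$
So $[Df+\kappa Dg\ \ g]$ has rank less than three at $x_c$. As $c\to0$, we have $x_c\to0$ and $\kappa(x_c)\to0$, because $f(0)=0\neq g(0)$. This contradicts the rank at the origin. Therefore $\Phi=\emptyset$.

Along a singular arc, (3.12) gives $u=\kappa$, and (3.10) gives $\kappa^2\,gb=0$. Since $\Phi=\emptyset$, we get $u\equiv0$. Then (3.9) yields $[f,g]V=[f,[f,g]]V=0$, contrary to (2.6). Since $Z_1=\emptyset$, Proposition 1 applies. ∎

*Proof of Proposition 4(b):* Use coordinates $(r,\rho,z)$ and write $s:=r-1$. Define
$$\varphi:=-s(rs+\sin\rho),\qquad w:=\tfrac12(1-\varphi_\rho)+z\varphi_r,$$
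$$f:=(\varphi-z^2,\ z,\ w)^T,\qquad g:=(0,0,1)^T,$$
$$V:=\tfrac12r^2+\tfrac12s^2z^2+\tfrac16z^6+\tfrac23\rho z+\tfrac{10}3\rho^2.$$
Then $f(0)=0$. The first two components of $[f,g]$ are $(2z,-1)$. Those of $[f,[f,g]]$ are
$$(2w-2z\varphi_r+\varphi_\rho,\,0)-w_z(2z,-1)=(1,0)-w_z(2z,-1).$$
This proves (2.6a).

The last two terms of $V$ equal $\frac{10}3(\rho+z/10)^2-z^2/30$, and $r^2+s^2z^2\ge z^2/(1+z^2)$. Considering $|z|\le1$ and $|z|\ge1$ separately shows that $V$ is positive definite and proper.

We have $b=s^2z+z^5+\frac23\rho$, so $Db\ne0$ everywhere. Put $H:=s^2z^2+z^6$. On $\{b=0\}$,
$$a=-r^2s^2-\tfrac13z^2-10H-sz^2-rs^3z^2-s^2z^2\sin\rho-sz^4-rs\sin\rho.$$
Since $rs\ge-1/4$, elementary inequalities give
$$|sz^2|\le\tfrac16z^2+\tfrac32H,\quad-rs^3z^2\le\tfrac14H,\quad|s^2z^2\sin\rho|\le H,\quad|sz^4|\le\tfrac12H.$$
We also have $|rs\sin\rho|\le\frac12r^2s^2+6H$ on $\{b=0\}$. This is immediate if $|rs|\ge2$. Otherwise $|s|\le2$, and it suffices to show that $\sin^2\rho\le12H$. For $|z|\ge1$ we have $H\ge1$. For $|z|\le1$ we have $\rho^2=\frac94(s^2+z^4)H\le12H$.

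Adding these estimates, we obtain
$$b=0\ \Rightarrow\ a\le-\tfrac12r^2s^2-\tfrac16z^2.$$
Thus $V$ is a weak CLF with $Z=\{p\}$, where $p=(1,0,0)$. A nonzero critical point of $V$ would lie in $Z$, and $V_r(p)=1$. So $DV\ne0$ on $M$.

Since $w(p)=1/2$, the trajectory of $f$ starting at $p$ satisfies
$$z=\tfrac12t+O(t^2),\qquad\rho=\tfrac14t^2+O(t^3),\qquad s=-\tfrac1{12}t^3+O(t^4).$$
Along it, $V=\frac12+s+\frac23\rho z+O(t^4)=\frac12+O(t^4)$. This completes the verification of (2.6b).

Finally, $E=\{z=\varphi=0\}$ contains the simple closed curve
$$z=0,\qquad(r-\tfrac12)^2=\tfrac14-\sin\rho,\qquad-\pi-\arcsin\tfrac14\le\rho\le\arcsin\tfrac14.$$
This curve passes through the origin and coincides with $E$ near it. By Lemma 2, the system is not SF-GAS. ∎
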